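\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\xg}{x_{\mathrm g}}
\newcommand{\xb}{x_{\mathrm b}}

\begin{document}

\title{\bf A Three-State Lower Bound for\\ Online Sparse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hao, Lattimore, Szepesv\'ari and Wang showed that a sparse linear Markov decision process (MDP) can force linear regret when the number of episodes $N$ is at most the dimension $d$, even though some policy has a well-conditioned feature covariance. We give a short proof that uses no information theory. The hard MDP is deterministic and has three states, binary features and sparsity two. One variance calculation shows that an explicit policy has smallest covariance eigenvalue at least $1/32$, for every horizon $H\ge2$. The pigeonhole principle then gives expected regret at least $\frac H4\min\{N,d/5\}$. Fewer than $5d$ actions suffice.
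\end{abstract}

\section{Introduction}

A sparse parameter can be estimated from far fewer samples than its dimension, provided that the data are well-conditioned. In a linear bandit, the learner can compute from the known features how to collect such data whenever this is possible at all. In reinforcement learning (RL), the useful features may belong to a state that the learner does not know how to reach.

The main theorem of \citet{hao2021online} shows that this obstacle can cause linear regret in the high-dimensional regime. Their proof embeds a noisy sparse bandit in a five-state MDP and compares pairs of instances through a KL divergence computed up to a stopping time. This paper is about the following question:
\begin{center}
\emph{Can the hardness of online sparse RL be proved without noise?}
\end{center}

\paragraph{Contribution}
We give a self-contained proof of the lower bound, based on two changes to the construction.
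\begin{itemize}
\item A single hidden action gives access to both the informative features and the reward. The learner earns nothing until it guesses that action, so the regret bound reduces to counting guesses.
\item A policy that knows the hidden action can stay in the informative state while randomizing all the irrelevant features. This gives an eigenvalue bound that is independent of $N$, $d$ and $H$.
\end{itemize}
The inequality printed by \citet{hao2021online} cannot hold for very small $N$, and Remark~\ref{rem:printed} explains the necessary correction. Their upper bound for Lasso fitted Q-iteration is a separate result, which we do not revisit.

\subsection{Related work}

The closest work is \citet{hao2021online}, whose proof is the only earlier one of this theorem that we know. We keep several of its ideas: a hidden initial action encoded by one-hot features and a constant feature, an informative state whose features range over a hypercube, and a reference MDP in which no initial action succeeds.

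The counting argument is standard. It is the lower bound for guessing a hidden index, which \citet{du2020good} use in RL under the name INDEX-QUERY. \citet{reboul2026confessions} obtain regret $\frac H4\min\{N,d-1\}$ in a different model, masked MDPs, by comparing the true history with one in which every guess fails. Step~3 below does the same. Hard instances with a good and a bad state are also common; see \citet{domingues2021episodic}. What we add is an instance to which this argument applies and which is both sparse and well-conditioned under some policy.

In later work on sparse linear MDPs, \citet{kim2024doubly} give regret bounds in terms of the restricted eigenvalue of the \emph{uniform} policy's covariance. \citet{golowich2023exploring} give an efficient algorithm that needs no conditioning assumption, with sample complexity polylogarithmic in $d$ and polynomial in the number of actions.

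\section{Preliminaries}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$th standard basis vector, and $\sigma_{\min}$ for the smallest eigenvalue of a symmetric matrix.

\subsection{Problem definition}

\paragraph{Episodic MDP.}
An MDP consists of finite sets $\cX$ and $\cA$ of states and actions, a horizon $H$, a transition kernel $P$ and a reward function $r:\cX\times\cA\to[0,1]$. An episode begins at a state $x_1$ drawn from an initial distribution. At step $h\in[H]$ the learner chooses $a_h$, earns $r(x_h,a_h)$ and moves to $x_{h+1}\sim P(\cdot\,|\,x_h,a_h)$. Let $V^\pi_1(x)$ be the expected total reward of a policy $\pi$ started at $x$, and let $V_1^*(x)=\sup_\pi V_1^\pi(x)$.

\paragraph{Cumulative regret.}
An algorithm knows everything except $P$. Its choices may depend on all past observations and on a random seed. If it uses policy $\pi_n$ in episode $n$, which starts at $x_1^n$, then its regret is
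\[
R_N=\sum_{n=1}^N\big(V_1^*(x_1^n)-V_1^{\pi_n}(x_1^n)\big).
\]
As in the proof of \citet{hao2021online}, we bound the expected regret. By the tower rule, $\E[R_N]$ is unchanged if $V_1^{\pi_n}(x_1^n)$ is replaced by the reward actually earned in episode $n$.

\subsection{Sparse linear MDPs}

The learner is also given a feature map $\phi=(\phi_1,\dots,\phi_d):\cX\times\cA\to\R^d$.

\begin{definition}[\textbf{Sparse linear MDP}]
An MDP is \emph{$(s,\phi)$-sparse} if $r$ lies in the span of $\phi_1,\dots,\phi_d$ and there are a set $\cK\subseteq[d]$ with $|\cK|\le s$ and functions $\psi_j:\cX\to\R$ such that
\[
P(x'\,|\,x,a)=\sum_{j\in\cK}\phi_j(x,a)\psi_j(x')\qquad\text{for all }x,a,x'.
\]
\end{definition}

The span of the features is then closed under the Bellman operator of every policy, as \citet{hao2021online} require. A $(2,\phi)$-sparse MDP is $(s,\phi)$-sparse for every $s\ge2$.

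\section{Hardness with three states}

\begin{definition}[\textbf{Exploratory policy}]
A policy $\pi$ is \emph{exploratory} if $\sigma_{\min}(\Sigma^\pi)>0$, where
\[
\Sigma^\pi=\frac1H\sum_{h=1}^H\E^\pi\big[\phi(x_h,a_h)\phi(x_h,a_h)^\top\big].
\]
\end{definition}

\begin{theorem}[\textbf{Linear regret despite an exploratory policy}]\label{thm:main}
Let $d\ge4$ and $H\ge2$. For every algorithm there are a $(2,\phi)$-sparse MDP with features in $\{0,1\}^d$ and a stationary policy $\pi_e$ such that $\sigma_{\min}(\Sigma^{\pi_e})\ge1/32$ and
\[
\E[R_N]\ \ge\ \frac H4\min\Big\{N,\frac d5\Big\}\qquad\text{for all }N\ge1.
\]
In particular, $\E[R_N]\ge HN/20$ for all $N\le d$, and $\E[R_N]\ge Hd/128$ for all $N\ge d/32$.
\end{theorem}

\begin{proof}
We build $m=d-2$ MDPs that differ only in their transitions, give an exploratory policy for each, and show that one of them is hard for the algorithm.

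\paragraph{Step 1: Construct the instances.}
Let $\cX=\{x_0,\xg,\xb\}$ and $\cA=\{0,1\}^{d-1}$. Every episode starts at $x_0$. Define
\[
\phi(x,a)=
\begin{cases}
(a,1)&\text{if }x=\xg,\text{ or if }x=x_0\text{ and }a\in\{e_1,\dots,e_m\},\\
(\mathbf 0,1)&\text{otherwise,}
\end{cases}
\qquad r(x,a)=\phi_{d-1}(x,a).
\]
For $k\in[m]$, the MDP $\cM_k$ moves to $\xg$ when feature $k$ equals one, and to $\xb$ otherwise. Since $\phi_d\equiv1$, this reads
\[
P(\xg\,|\,x,a)=\phi_k(x,a),\qquad P(\xb\,|\,x,a)=\phi_d(x,a)-\phi_k(x,a).
\]
Thus $\cM_k$ is $(2,\phi)$-sparse with $\cK=\{k,d\}$.

No action is rewarded at $x_0$, and playing $e_k$ followed by all-ones actions earns $H-1$. Hence $V_1^*(x_0)=H-1$. An episode whose first action is not $e_k$ has states $x_0,\xb,\dots,\xb$ and earns nothing.

\paragraph{Step 2: Exhibit an exploratory policy.}
Let $U\in\cA$ have $U_k=1$ and independent fair bits in its other coordinates. The policy $\pi_e$ tosses a fair coin to choose between $\mathbf 0$ and $e_k$ at $x_0$, and between $e_k$ and a fresh copy of $U$ at $\xg$. At $\xb$ it plays $\mathbf 0$.

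In $\cM_k$ this policy enters $\xb$ or $\xg$ with equal probability and then stays there. At each step $h\ge2$, the feature vector is therefore $(\mathbf 0,1)$, $(e_k,1)$ or $(U,1)$ with probabilities $\frac12,\frac14,\frac14$. For every $w\in\R^d$,
\begin{align*}
\E^{\pi_e}\big[(w^\top\phi(x_h,a_h))^2\big]
&=\frac12w_d^2+\frac14(w_d+w_k)^2+\frac14\E\Big[\Big(w_d+\sum_{j<d}w_jU_j\Big)^2\Big]\\
&\ge\frac12w_d^2+\frac14(w_d+w_k)^2+\frac1{16}\sum_{j\notin\{k,d\}}w_j^2
\ \ge\ \frac1{16}\|w\|_2^2.
\end{align*}
The first inequality bounds a second moment below by the variance. The second uses $w_d^2+w_k^2\le3w_d^2+2(w_d+w_k)^2$. Summing over $h\ge2$ gives $\sigma_{\min}(\Sigma^{\pi_e})\ge\frac{H-1}{16H}\ge\frac1{32}$.

\paragraph{Step 3: Count the guesses.}
Fix $L\in[m]$. Run the algorithm in the MDP $\cM_0$ that has the same features and rewards but always moves to $\xb$. Let $G$ be the random set of first actions of episodes $1,\dots,L$. Since $\sum_{k=1}^m\mathbb P(e_k\in G)\le\E|G|\le L$, some $k\in[m]$ has $\mathbb P(e_k\in G)\le L/m$.

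Now run the algorithm in $\cM_k$ with the same seed. At $x_0$ and $\xb$, the transitions of $\cM_k$ and $\cM_0$ differ only when $e_k$ is played at $x_0$. So on the event $e_k\notin G$, induction over the steps shows that the two runs coincide for $L$ episodes, and these episodes earn nothing. No episode ever earns more than $V_1^*(x_0)=H-1$. Hence in $\cM_k$,
\begin{equation}\label{eq:general}
\E[R_N]\ \ge\ \Big(1-\frac Lm\Big)(H-1)\min\{N,L\}\qquad\text{for all }N\ge1.
\end{equation}
Take $L=\lfloor m/2\rfloor$. Then $1-L/m\ge1/2$, $H-1\ge H/2$ and $L\ge d/5$, which proves the theorem.
\end{proof}

\begin{remark}[\textbf{Fewer than $5d$ actions}]
The instance above has exponentially many actions, as does the original one. However, Step~2 needs only pairwise independence, so the usual parity construction of pairwise independent bits can replace the hypercube.

Let $q=\lceil\log_2(d-1)\rceil$ and choose distinct $v_1,\dots,v_{d-1}\in\mathbb F_2^q$. Keep only the actions $e_1,\dots,e_m$ and $(\langle u,v_j\rangle+c)_{j<d}$ for $u\in\mathbb F_2^q$ and $c\in\mathbb F_2$, with arithmetic modulo two. This set does not depend on $k$, contains the zero and all-ones actions, and has at most $m+2^{q+1}<5d$ elements. In Step~2 take $U_j=\langle u,v_j+v_k\rangle+1$ with $u$ uniform. Then $U$ is an available action and $U_k=1$. The vectors $v_j+v_k$ with $j\ne k$ are nonzero and distinct, so any two are linearly independent over $\mathbb F_2$. The corresponding $U_j$ are therefore pairwise independent fair bits, and the proof is unchanged.
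\end{remark}

\section{Comparison with the original lower bound}

We first compare the statements.

\begin{remark}[\textbf{The range of $N$}]\label{rem:printed}
The theorem in Section~3 of \citet{hao2021online} is printed with the conclusion $R_N\ge Hd/128$ for every $N\le d$. Since $R_N\le HN$, this needs a correction for small $N$. Theorem~\ref{thm:main} gives the intended linear regret throughout $N\le d$, and gives $Hd/20$ at $N=d$.

Our proof also gives the printed inequality on almost the whole range where it could be true. Put $N_*=Hd/(128(H-1))$.
\begin{itemize}
\item For $N<N_*$ the inequality is false. An algorithm that maximizes the known immediate reward at the first step has $R_N\le(H-1)N<Hd/128$ in every MDP.
\item For all $N\ge t:=1.04N_*$ it holds in expectation, in a single MDP. Take $L=\lceil t\rceil$ in \eqref{eq:general}. From $N_*\le d/64$ we get $t/m\le0.0325$ and $t\le d/5\le\lfloor m/2\rfloor$, so $t\le L\le m/2$. The function $y(1-y/m)$ increases on $[0,m/2]$, and therefore
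\[
\E[R_N]\ge(H-1)\,t\,(1-t/m)\ge(H-1)N_*=Hd/128.
\]
\end{itemize}
\end{remark}

\begin{remark}[\textbf{The other parameters}]
The original instances have feature dimension $2d+3$. Under that convention, Theorem~\ref{thm:main} applies to every $d\ge1$. The conditions $H\ge2$ and $s\ge2$ are necessary. If $s=1$, summing $P(x'\,|\,x,a)=\phi_j(x,a)\psi_j(x')$ over $x'$ shows that $\phi_j$ is constant, so actions do not affect transitions. In that case, and also when $H=1$, maximizing the known immediate reward has zero regret.
\end{remark}

In the original proof, the hidden action only delays access to information, and the regret is extracted from a noisy sparse bandit at another state. This calls for a second family of MDPs adapted to the algorithm, a two-instance regret decomposition, a stopped KL bound obtained by averaging over sparse sign vectors, and Pinsker's inequality. All of these disappear once the reward lies behind the hidden action.

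The original proof also leaves the eigenvalue condition unverified. Its informative state is visited at most once per episode and so has weight at most $1/H$ in the covariance. Here $\pi_e$ spends a constant fraction of its time at $\xg$, and Step~2 verifies the condition uniformly in $H$.

\section{Discussion}

The lower bound needs no noise and only one unknown index. The instance also shows directly how much an exploratory policy is worth. A learner that may run $\pi_e$ reaches $\xg$ after two episodes on average, reads $k$ from the first action of that episode, and then plays optimally. Its expected regret is at most $2(H-1)$ for every $N$. A learner that knows only that such a policy exists has worst-case expected regret $\Omega(H\min\{N,d\})$ on the same family.

\end{document}
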